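\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\comp}{Comp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{regcond}{Condition}

\begin{document}

\title{The second term of the parametric complexity\\ for semialgebraic models on a finite alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rissanen's formula approximates the parametric complexity of a statistical model in terms of its dimension and Fisher volume. We study the leading correction to this formula for $n$ independent and identically distributed observations from an arbitrary semialgebraic model on a finite alphabet. This class includes latent class models and Bayesian networks with hidden nodes. We assume neither regularity nor identifiability, and we do not truncate the parameter space. The correction is shown to be $(c+o(1))n^{-\alpha}(\log n)^\kappa$, where the rational number $\alpha\in(0,1/2]$ and the integer $\kappa\ge0$ measure how closely the model approaches itself in Hellinger distance. Every such pair occurs, and $c<0$ whenever $(\alpha,\kappa)\ne(1/2,0)$. Under a non-tangency condition, $(\alpha,\kappa)=(1/2,0)$ and $c$ is an explicit integral over the boundary and singular set. An edge which meets the boundary of the simplex at Fisher angle $\varphi$ enters this integral with the universal weight $\frac12\cos^2\varphi+\frac13\sin^2\varphi$.
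\end{abstract}

\section{Introduction}

In the minimum description length (MDL) approach to inference, a model $\cM$ is charged for its flexibility by its parametric complexity $\comp_n$, the logarithm of the sum of the maximized likelihoods of all samples of size $n$ \cite{BRY,GR}. This is also the minimax regret of coding or sequential prediction relative to $\cM$ \cite{Shtarkov}. The sum can rarely be evaluated, so it is usually replaced by Rissanen's approximation \cite{Rissanen}
\begin{equation}\label{E:riss}
\frac d2\log\frac n{2\pi}+\log\vol(\cM),
\end{equation}
where $d$ is the dimension of the model and $\vol(\cM)$ is its Fisher volume.

Dowty \cite{Dowty} asked what comes after (\ref{E:riss}), and what the further terms mean geometrically. For exponential families satisfying Cram\'er's condition, he gave an expansion in powers of $1/n$ for the contribution of those samples whose estimates fall in a fixed compact set. This leaves out the boundary of the model, and the compact set cannot simply be enlarged. For the Bernoulli model, for instance, his first coefficient would be $\frac1{12}(1-\frac1{p(1-p)})$, which is not integrable against the Jeffreys prior. Models with hidden variables are further out of reach, since they have folds, cusps and self-intersections, where the estimator is neither unique nor asymptotically normal.

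Corrections due to the boundary are known in special cases. For the full multinomial model, Szpankowski \cite{Szp} used generating functions to find a term of order $n^{-1/2}$. For convex Gaussian location models, Mourtada \cite{Mourtada} expressed the complexity through intrinsic volumes, the second highest of which is half the surface area. The leading terms (\ref{E:riss}) have been established with the boundary included for the simplex \cite{XB} and for mixture families with known components \cite{TB}, and constrained multinomials are treated in \cite{DSS}. Singular models have a well-developed Bayesian theory \cite{Watanabe,RG}, but it describes the marginal likelihood near one distribution and not the parametric complexity. We know of no general result on the correction to (\ref{E:riss}) for singular models.

Suppose that the data are independent and identically distributed (IID) on a finite alphabet, and that $\cM$ is any semialgebraic set of distributions of dimension $d\ge1$. Our first main result is that
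\begin{equation}\label{E:main}
\comp_n=\frac d2\log\frac n{2\pi}+\log\vol(\cM)+(c+o(1))\,n^{-\alpha}(\log n)^\kappa ,
\end{equation}
where $\alpha\in(0,1/2]$ and $\kappa$ are read off from the geometry of $\cM$. If $(\alpha,\kappa)\neq(1/2,0)$ then $c<0$. So (\ref{E:riss}) can underestimate the complexity by at most $O(n^{-1/2})$, but it can overestimate it by much more. For a mixture of two binomials with known unequal weights, described in Section \ref{S:mix}, the error has exact order $n^{-1/3}$.

Our second main result applies when different parts of the model are not tangent to each other, in the sense of Condition \ref{C:T} below. It is the two-term law
\begin{equation}\label{E:weyl}
e^{\comp_n}=\Big(\frac n{2\pi}\Big)^{d/2}\vol(\cM)+\Big(\frac n{2\pi}\Big)^{(d-1)/2}\int_{\partial X}\beta\,d\cH^{d-1}+o\big(n^{(d-1)/2}\big),
\end{equation}
where the integral is with respect to Fisher area on the boundary and singular set. The weight $\beta$ depends only on the tangent cone and on which probabilities vanish. On an ordinary edge it is $\frac12\cos^2\varphi+\frac13\sin^2\varphi$, where $\varphi$ is a contact angle. The Gaussian and multinomial constants are the cases $\varphi=0$ and $\varphi=\pi/2$, and hidden variables can produce intermediate angles.

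Section \ref{S:defs} gives the definitions. Sections \ref{S:order} and \ref{S:bdry} state the two theorems, Section \ref{S:ex} applies them to examples, and Section \ref{S:sum} is a summary. The proofs are in Appendix \ref{S:proofs}.

\section{Definitions and regularity conditions}\label{S:defs}

Let $\cM$ be a semialgebraic set of probability vectors on $\{1,\dots,m\}$, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. The image of a semialgebraic parameter set under a rational map is of this kind \cite{BCR}. So latent class models, discrete graphical models with hidden nodes, restricted Boltzmann machines and multinomial processing trees are all included. Taking the closure changes neither the complexity nor the volume, so we assume that $\cM$ is compact. We assume $d=\dim\cM\ge1$.

We represent $p\in\cM$ by $y=(2\sqrt{p_1},\dots,2\sqrt{p_m})$, and write $X\subset\R^m$ for the set of these points. Euclidean distance in $\R^m$ is a multiple of Hellinger distance, and it induces the Fisher metric on the smooth part of $X$. Writing $\cH^e$ for $e$-dimensional Hausdorff measure, we put $\vol(\cM)=\cH^d(X)$, which is positive and finite. Each distribution is counted once, however many parameter values represent it. If $P_y(x)$ is the multinomial probability of the counts $x=(x_1,\dots,x_m)$, then
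$$
\comp_n=\log\sum_{x_1+\dots+x_m=n}L(x),\qquad L(x)=\max_{y\in X}P_y(x).
$$
Let $\partial X$ be the set of points of $X$ near which $X$ is not a smooth $d$-dimensional submanifold of $\R^m$. It is compact and semialgebraic, of dimension less than $d$. Open balls are denoted $B(z,s)$.

Besides cell decomposition and its standard consequences \cite{BCR}, we use three published facts.
\begin{itemize}
\item[(F1)] If $Y$ is semialgebraic of dimension at most $e$ and $0<s\le r$, then $Y\cap B(z,r)$ can be covered by $C(r/s)^e$ balls of radius $s$, where $C$ depends only on $Y$. In particular its $\cH^e$-measure is $O(r^e)$ \cite{YC}.
\item[(F2)] If $Y$ is bounded and semialgebraic of dimension $e$, and $F(z,s)$ is a bounded semialgebraic function, then $\int_YF(z,s)\,d\cH^e(z)$ either vanishes for all small $s>0$ or is asymptotic to $cs^a\log^k(1/s)$ as $s\to0$. Here $c\ne0$, $a$ is rational and $k\ge0$ is an integer \cite{LR,CLR}.
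\item[(F3)] Let $\Gamma$ be compact and semialgebraic, with $\partial X\subseteq\Gamma\subset X$ and $\dim\Gamma<d$. Outside a closed semialgebraic set $\Gamma_0$ of dimension at most $d-2$, the set $\Gamma$ is a smooth $(d-1)$-manifold. Near each such point, $X$ is the union of $\Gamma$ and a bounded number $p\ge0$ of $d$-dimensional $C^1$ manifolds which have common boundary $\Gamma$ and are otherwise disjoint \cite{Paw}.
\end{itemize}
We enlarge $\Gamma_0$ so that the set of vanishing coordinates is locally constant on $\Gamma\setminus\Gamma_0$.

The \emph{overlap set} at scale $s$ and its volume are
$$
O_s=\{y\in X: X\cap B(y,t)\text{ is disconnected for some }t\le s\},\qquad V(s)=\cH^d(O_s).
$$
The sets $O_s$ form a semialgebraic family. A point of $X\setminus\partial X$ lies outside $O_s$ for small $s$, so $V(s)\to0$. By (F2), there are therefore a unique rational $\alpha\in(0,1/2]$ and a unique integer $\kappa\ge0$ such that
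\begin{equation}\label{E:exps}
s+V(s)\sim c_0\,s^{2\alpha}\log^\kappa(1/s)\qquad(s\to0)
\end{equation}
for some $c_0>0$. The following condition is needed for (\ref{E:weyl}) but not for (\ref{E:main}).

\begin{regcond}\label{C:T}
There is a semialgebraic set $\Gamma_1\subset X$ of dimension less than $d$ such that
$$
\lim_{K\to\infty}\ \limsup_{s\to0}\ s^{-1}\,\cH^d\{y\in O_s:\dist(y,\Gamma_1)>Ks\}=0 .
$$
\end{regcond}

A set is \emph{normally embedded} \cite{BM} if there is a constant $A$ such that any two of its points $y,y'$ are joined within it by a path of length at most $A|y-y'|$. This property is preserved by bi-Lipschitz maps.

\begin{lemma}\label{L:ne}
(a) If $X$ is normally embedded then Condition \ref{C:T} holds.

(b) Let $X=X_1\cup X_2$, where each $X_j$ is compact, semialgebraic and normally embedded, and $\dim(X_1\cap X_2)<d$. Then
$$V(s)=\cH^d\{y\in X:\dist(y,X_1)<s,\ \dist(y,X_2)<s\}+O(s).$$
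\end{lemma}
\begin{proof}See Section \ref{A:sheets}.\end{proof}

\section{The order of the correction}\label{S:order}

\begin{theorem}\label{T:1}
Let $\cM$ be a semialgebraic model of dimension $d\ge1$ on a finite alphabet, let the data be IID, and define $\alpha$ and $\kappa$ by (\ref{E:exps}). Then there is a real number $c$ such that (\ref{E:main}) holds as $n\to\infty$. If $(\alpha,\kappa)\ne(1/2,0)$ then $c<0$.
\end{theorem}
\begin{proof}See Section \ref{A:T1}.\end{proof}

\begin{remark}
At distance $s$ from a suitable set of dimension less than $d$, the model splits into regular sheets with effective sample size $ns^2$, even where some probabilities are far smaller than $1/n$. On one sheet we follow Dowty's idea \cite{Dowty} of turning the complexity into a double integral over data and parameter. The error of relative order $(ns^2)^{-1/2}$ is then linear in the counts and has mean zero. What remains can be summed over geometrically spaced scales, as in Seeley's treatment of the boundary in Weyl's law \cite{Seeley}. Two effects survive: a layer of width $n^{-1/2}$ around the boundary, and the double counting by $\vol(\cM)$ of sheets which the data cannot tell apart.
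\end{remark}

\section{The boundary integrand}\label{S:bdry}

Take $\Gamma=\partial X$ in (F3) and let $y\in\Gamma\setminus\Gamma_0$. Let $e_1,\dots,e_p$ be the unit vectors which are normal to $\Gamma$ at $y$ and point into the $p$ pieces of $X$ meeting there. Put $I=\{i:y_i=0\}$. The \emph{contact angle} $\varphi_j\in[0,\pi/2]$ of the $j$th piece is defined by
$$\sin^2\varphi_j=\sum_{i\in I}(e_j)_i^2 .$$
In particular, $\varphi_j=0$ if no probability vanishes at $y$.

Let $N$ be the space of vectors which vanish on $I$ and are orthogonal to $y$ and to $T_y\Gamma$. For $z=te_j$ with $t\ge0$, let $Q_z$ be the joint density of the following independent variables: a normal vector in $N$ with identity covariance, whose mean is the projection of $z$ to $N$, and Poisson counts $k_i$ with means $z_i^2/4$ for $i\in I$. Put $L_j=\sup_{t\ge0}Q_{te_j}$. Define $\beta(y)=1$ if $p=0$, and otherwise
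\begin{equation}\label{E:beta}
\beta(y)=\sum_{j=1}^p\Big(\frac12\cos^2\varphi_j+\frac13\sin^2\varphi_j\Big)-\int\Big(\sum_{j=1}^pL_j-\max_jL_j\Big),
\end{equation}
where $\int$ means integration over $N$ and summation over the counts. On an ordinary edge $p=1$, and the last term is absent.

\begin{theorem}\label{T:2}
In the setting of Theorem \ref{T:1}, suppose that Condition \ref{C:T} holds. Then $\beta$ is integrable over $\partial X$ and (\ref{E:weyl}) holds. Equivalently,
$$
\comp_n=\frac d2\log\frac n{2\pi}+\log\vol(\cM)+\sqrt{\frac{2\pi}n}\;\frac{\int_{\partial X}\beta\,d\cH^{d-1}}{\vol(\cM)}+o(n^{-1/2}).
$$
\end{theorem}
\begin{proof}See Sections \ref{A:ray} and \ref{A:T2}.\end{proof}

\begin{remark}
If $I$ is empty and the $e_j$ lie in a plane, the integral in (\ref{E:beta}) is elementary in polar coordinates. A crease, where two pieces meet at angle $\vartheta$, has $\beta=\frac{\pi-\vartheta}{2\pi}-\frac1\pi\cot\frac\vartheta2$. This vanishes at $\vartheta=\pi$, as it should. Two sheets crossing at angle $\vartheta$ give $\beta=-4/(\pi\sin\vartheta)$.
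\end{remark}

\section{Examples}\label{S:ex}

\subsection{Polytopes}

Let $\cM$ be a convex polytope, such as a mixture family with known components or an order-restricted multinomial. Each $y_i$ is monotone along a segment of $\cM$, so $X$ is normally embedded with $A=\sqrt m$. If a probability vanishes on a facet but not on $\cM$, then it vanishes to first order, so $\varphi=\pi/2$ and $\beta=1/3$ on that facet. The other facets have $\beta=1/2$.

The full simplex has volume $\pi^{m/2}/\Gamma(m/2)$, where in this example $\Gamma$ is the gamma function, and it has $m$ facets which are simplices. The correction in Theorem \ref{T:2} is therefore
$$\frac{\sqrt2\,m\,\Gamma(m/2)}{3\,\Gamma((m-1)/2)\sqrt n},$$
in agreement with \cite{Szp}.

\subsection{The ABO blood group model}

Here the genotype is hidden. With allele frequencies $a+b+r=1$, the phenotypes O, A, B and AB have probabilities
$$r^2,\qquad a^2+2ar,\qquad b^2+2br,\qquad 2ab.$$
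The map $(\sqrt a,\sqrt b,r)\mapsto y$ has bounded derivatives, and its inverse is locally Lipschitz. Indeed $r=y_{\rm O}/2$, and $\sqrt a$ is recovered from $y_{\rm A}$ and $r$, except near $b=1$ where it is recovered from $y_{\rm AB}$. The same holds for $\sqrt b$. So $X$ is a bi-Lipschitz image of a quarter disc, and Lemma \ref{L:ne}(a) applies.

The edges $a=0$ and $b=0$ are Bernoulli models, with length $\pi$ and $\varphi=\pi/2$. The edge $r=0$ is the binomial model with two trials, of length $\pi\sqrt2$. Leave this edge along the path $((1-r)a,(1-r)b,r)$, where $a+b=1$. The initial velocity of $y$ is $(2,2b,2a,-2\sqrt{2ab})$. It is normal to the edge and has squared length $8$, so $\varphi=\pi/4$ and $\beta=5/12$. Hence
$$
e^{\comp_n}=\frac n{2\pi}\vol(\cM)+\frac{8+5\sqrt2}{12}\sqrt{\frac{\pi n}2}+o(\sqrt n).
$$

\subsection{A mixture with known weights}\label{S:mix}

Fix $w\in(0,1)$ and $0<\theta_-<\theta_+<1$. Let $\cM$ consist of the mixtures
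$$w\,{\rm Bin}(3,\theta_1)+(1-w)\,{\rm Bin}(3,\theta_2),\qquad \theta_1,\theta_2\in[\theta_-,\theta_+].$$
The mean $\mu$ and the second and third central moments of the mixing distribution are smooth coordinates on the simplex. With $\delta=\theta_1-\theta_2$, these two moments are $w(1-w)\delta^2$ and $w(1-w)(1-2w)\delta^3$.

If $w\ne1/2$, then $X$ is therefore bi-Lipschitz equivalent to the surface $\{(\mu,\delta^2,\delta^3)\}$. Each of the halves $\pm\delta\ge0$ is a Lipschitz graph over the plane region under a Lipschitz function of $\mu$, so it is normally embedded. The distance from a point of one half to the other half is at least $|\delta|^3$. It is at most $2|\delta|^3$ when $\delta$ is small and $\mu$ is away from $\theta_\pm$. By Lemma \ref{L:ne}(b), $V(s)$ has order $s^{2/3}$, and Theorem \ref{T:1} gives
$$
\comp_n=\log\frac n{2\pi}+\log\vol(\cM)-(c+o(1))\,n^{-1/3},\qquad c>0 .
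$$
If $w=1/2$, the halves coincide and the cusp becomes an edge. Then $\beta=1/2$ along the whole boundary, and the correction is positive and of order $n^{-1/2}$.

\subsection{All exponents occur}

Let $\alpha\in(0,1/2]$ be rational and let $\kappa\ge0$ be an integer. Take the union of the graphs of the functions $0$ and $(t_1\cdots t_{\kappa+1})^{1/(2\alpha)}$ over the unit cube, and embed it affinely in the interior of a simplex. Both graphs are Lipschitz. By Lemma \ref{L:ne}(b), $s+V(s)$ has the order of the volume of $\{t_1\cdots t_{\kappa+1}<s^{2\alpha}\}$, which is $s^{2\alpha}\log^\kappa(1/s)$. So every pair $(\alpha,\kappa)$ allowed by Theorem \ref{T:1} is attained.

\section{Summary}\label{S:sum}

For IID data from a semialgebraic model on a finite alphabet, the error in Rissanen's formula is governed by the boundary and by the overlap volume $V$. When $V(s)/s\to\infty$, the formula overestimates the complexity by an amount asymptotically proportional to $V(n^{-1/2})$. Otherwise the error is $(c+o(1))n^{-1/2}$, where $c$ may be zero, and under Condition \ref{C:T} we have identified $c$ as a boundary integral. Without that condition we prove that the constant exists but give no formula for it. All of our limits are for a fixed model, and we make no claim about later terms.

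\appendix
\section{Proofs}\label{S:proofs}

Below, $c$ and $C$ denote positive constants which depend only on $\cM$ and on fixed choices of cut-off functions. A subscript shows any further dependence.

\subsection{Preliminary estimates}

Put $\eps=n^{-1/2}$ and $q=q(x)=2\eps(\sqrt{x_1},\dots,\sqrt{x_m})$. Both $q$ and $X$ lie in the non-negative orthant, on the sphere of radius $2$. For a function $f$ on $\R^m$ let
$$
\cS(f)=(2\pi)^{d/2}\eps^d\sum_xf(q)L(x),\qquad \cE(f)=\cS(f)-\int_Xf\,d\cH^d .
$$
Then $\comp_n=\frac d2\log\frac n{2\pi}+\log(\vol(\cM)+\cE(1))$, so our task is to estimate $\cE(1)$.

Let $w(k)=k^ke^{-k}/k!$, which is $(2\pi k)^{-1/2}(1+O(1/k))$, and let $\omega(x)=\prod_iw(x_i)/w(n)$. Then
\begin{equation}\label{E:J}
P_y(x)=\omega(x)\prod_iJ(q_i/\eps,y_i/\eps),\qquad J(t,t')=(t'/t)^{t^2/2}e^{(t^2-t'^2)/4},
\end{equation}
where $t\in\{0\}\cup[2,\infty)$ and $J(0,t')=e^{-t'^2/4}$. We have $J\le e^{-(t-t')^2/4}$. Also $J-e^{-(t-t')^2/2}\to0$ uniformly as $t\to\infty$.

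The sum of $\omega(x)$ over those $x$ with $q$ in a ball of radius $\eps$ is at most $C$. This is because the largest count is determined by the others and cancels $w(n)$ up to a constant, while every other $\sqrt{x_i}$ ranges over an interval of length one. By the Gaussian bound on $J$ and (F1), the sum of $L(x)$ over $q\in B(z,s)$ is then at most $C(s/\eps)^d$ for $s\ge\eps$. So if $|f|\le1$ and the support of $f$ in the orthant is covered by $M$ balls of radius $s\ge\eps$, then
\begin{equation}\label{E:crude}
\cS(|f|)+\int_X|f|\,d\cH^d\le CMs^d .
\end{equation}

\subsection{Regular sheets and the proof of Lemma \ref{L:ne}}\label{A:sheets}

Bounds of the following kind go back to Gromov and Yomdin, see \cite{YC,KP}. We also need relative bounds on each coordinate, so we include a proof.

\begin{lemma}\label{L:chart}
There is a non-empty compact semialgebraic set $\Gamma$, with $\partial X\subseteq\Gamma\subset X$ and $\dim\Gamma<d$, which has the following property. If $y\in X$ and $\dist(y,\Gamma)\ge r>0$, then a neighbourhood of $y$ in $X$ is a graph $\{\Phi(u):|u|<cr\}$ over a coordinate $d$-plane, where $\Phi(0)=y$ and
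\begin{equation}\label{E:chart}
|\partial^\gamma\Phi_i|\le C\min(r,\Phi_i)\,r^{-|\gamma|}\qquad(1\le|\gamma|\le4,\ 1\le i\le m).
\end{equation}
\end{lemma}

\begin{proof}
Partition $X\setminus\partial X$ according to the largest Pl\"ucker coordinate of the tangent plane, and apply analytic cell decomposition to each part. Outside a compact semialgebraic set of smaller dimension, $X$ becomes a finite disjoint union of relatively open graphs. Each is the graph of an analytic semialgebraic map with bounded first derivatives, defined on a connected open subset of a coordinate $d$-plane.

Let $\Phi$ parametrize one graph. Each function $F\not\equiv0$ among the $\Phi_i$ and their first derivatives satisfies an irreducible polynomial equation $\sum_jc_j(u)F^j=0$. Let $\mathcal P$ consist of the non-zero coefficients and the discriminants of these equations, together with their non-zero partial derivatives of all orders. We obtain $\Gamma$ by adding to the exceptional set the part of each graph lying over the zeros of members of $\mathcal P$, and one point if necessary.

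Suppose that $\dist(y,\Gamma)\ge r$, and translate $u$ so that $\Phi(0)=y$. Since $D\Phi$ is bounded, the domain contains a ball of radius $cr$ about $0$ on which no member of $\mathcal P$ vanishes. We claim that
$$|\partial^\gamma P(0)|\le C|P(0)|r^{-|\gamma|}\qquad(P\in\mathcal P).$$
By induction on the degree and Taylor's formula, each non-zero $\partial_lP$ is within a factor $2$ of $\partial_lP(0)$ on a smaller ball of radius $cr$. Since $P$ has no zero on the $l$th axis in this ball, $|P(0)|\ge cr|\partial_lP(0)|$, and the claim follows.

Hence $|P/P(0)-1|\le1/2$ on a complex ball of radius $cr$, for every $P\in\mathcal P$. On this ball $F$ extends holomorphically and has no zeros. At each point two of the non-zero terms $|c_jF^j|$ are comparable. So $\log|F|$ takes its values in a bounded number of intervals of bounded length, and by connectedness $|F|$ is comparable to $|F(0)|$ throughout. Cauchy's estimates on the ball of half the radius, applied to $\Phi_i$ and to its first derivatives, give (\ref{E:chart}).
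\end{proof}

Fix such a set $\Gamma$. The lemma remains true if $\Gamma$ is enlarged. Let $C_0\ge3$ be a large constant and suppose that $\dist(z,\Gamma)\ge C_0s$. By a \emph{sheet at $(z,s)$} we mean a connected component of $X\cap B(z,3s)$ which meets $B(z,s)$.

For $y\in X\cap B(z,s)$, the chart $\Phi$ at $y$ is defined on $|u|\le10s$ and satisfies $|\Phi(u)-\Phi(u')|\ge|u-u'|$. For each $z'\in B(z,s)$ the function $|\Phi(u)-z'|^2$ is convex there, since its Hessian is at least $2-C/C_0$. So the sheet through $y$ is $\Phi(U)$, where $U=\Phi^{-1}B(z,3s)$ is convex, has diameter at most $8s$ and contains a ball of radius $cs$. The bounds (\ref{E:chart}) hold on $U$ with $s$ in place of $r$. By (F1), the number of sheets is bounded. We also have the following two properties.
\begin{itemize}
\item[(S1)] If there are at least two sheets at $(z,s)$, then $X\cap B(z,s)\subseteq O_{2s}$.
\item[(S2)] If $B(y,t)\subseteq B(z,s)$, and $y,y'$ lie in different components of $X\cap B(y,t)$, then they lie on different sheets at $(z,s)$.
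\end{itemize}
The first is immediate. The second holds because the sheet through $y$ meets $B(y,t)$ in a connected set, again by convexity.

Let $Y\subseteq O_s$ have distance at least $C_0s$ from $\Gamma$. For $y\in Y$, these properties show that $X\cap B(y,s)\subseteq O_{2s}$, and this set has measure at least $cs^d$. Taking a maximal $2s$-separated subset of $Y$, we see that $Y$ is covered by at most
\begin{equation}\label{E:cover}
Cs^{-d}\,\cH^d\{y\in O_{2s}:\dist(y,Y)<s\}
\end{equation}
balls of radius $s$.

\begin{proof}[Proof of Lemma \ref{L:ne}]
Let $y\in O_s$ with $\dist(y,\Gamma)\ge C_0As$. By (S2), some $y'\in X\cap B(y,s)$ lies on a different sheet at $(y,As)$. No path in $X$ of length at most $As$ joins $y$ to $y'$. In case (a) this is impossible, so Condition \ref{C:T} holds with $\Gamma_1=\Gamma$. In case (b) it shows that $B(y,s)$ meets both $X_1$ and $X_2$. Conversely, if $B(y,s)$ meets both sets but not their intersection, then $y\in O_s$. By (F1), the points of $X$ within $O(s)$ of $\Gamma\cup(X_1\cap X_2)$ have measure $O(s)$.
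\end{proof}

\subsection{The contribution of one sheet}

Call $f:\R^m\to[0,1]$ \emph{$s$-smooth} if it is even in each coordinate and $|\partial^\gamma f|\le Cs^{-|\gamma|}$ for $|\gamma|\le2$.

\begin{lemma}\label{L:sheet}
Let $s\ge\eps$ and $\dist(z,\Gamma)\ge C_0s$. Let $f$ be $s$-smooth and vanish on the orthant outside $B(z,s/2)$. For each sheet $G$ at $(z,s)$ put $L_G(x)=\sup_{y\in G}P_y(x)$. Then
$$
\cE(f)=-\cD(f)+O\big(s^d(\eps/s)^{3/2}\big),
$$
where
$$
\cD(f)=(2\pi)^{d/2}\eps^d\sum_xf(q)\Big(\sum_GL_G(x)-\max_GL_G(x)\Big)\ge0
$$
and an empty maximum is zero.
\end{lemma}

\begin{proof}
Put $R=s/\eps$. By (\ref{E:crude}) we may assume that $R$ is large. Points of $X$ which are on no sheet lie outside $B(z,s)$. So where $f(q)\ne0$ we have $0\le L-\max_GL_G\le\omega(x)e^{-R^2/16}$, whose total contribution is negligible. It suffices to prove, for each sheet $G=\Phi(U)$, that
\begin{equation}\label{E:one}
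(2\pi)^{d/2}\eps^d\sum_xf(q)L_G(x)=\int_Gf\,d\cH^d+O(s^dR^{-3/2}).
\end{equation}
By (\ref{E:chart}), each $\Phi_i$ either vanishes on $U$ or varies by a bounded factor. We omit the cells of the first kind, since $L_G(x)=0$ unless their counts are zero. Define
$$H(x)=\frac{\eps^{-d}}{L_G(x)}\int_UP_{\Phi(u)}(x)\,du .$$
Writing $\E_u$ for expectation under $P_{\Phi(u)}$, we have the exact identity
\begin{equation}\label{E:double}
\eps^d\sum_xf(q)L_G(x)=\int_U\E_u\big[f(q)/H(x)\big]\,du .
\end{equation}

Fix $u$, and put $y=\Phi(u)$, $\lambda_i=ny_i^2/4$ and $Z_i=(x_i-\lambda_i)/\sqrt{1+\lambda_i}$. The vector $Z$ has mean zero and, by Bernstein's inequality, uniformly exponential tails. Also $|q-y|\le C\eps(1+|Z|)$. With $\delta_i(v)=2\log(\Phi_i(u+\eps v)/y_i)$, the log-likelihood ratio of $u+\eps v$ to $u$ is
$$
\ell(v)=\sum_i(x_i-\lambda_i)\delta_i(v)-\sum_i\lambda_i\big(e^{\delta_i(v)}-1-\delta_i(v)\big).
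$$
By (\ref{E:chart}), $|\partial^\gamma\delta_i|\le C\min(1,R/\sqrt{\lambda_i})R^{-|\gamma|}$ for $0\le|\gamma|\le4$. So the derivatives of order $j$ of the first sum are $O(|Z|R^{1-j})$, and those of the second are $O(R^{2-j})$. The second sum is $n$ times a Kullback--Leibler divergence. It is at least $|v|^2/4$, and at $v=0$ it has gradient zero and Hessian $g=D\Phi^TD\Phi$. Thus
$$\ell(v)\le C|Z||v|-|v|^2/4,\qquad |\nabla\ell(v)|\le C(|Z|+|v|).$$
The maximum over the closed domain is therefore attained where $|v|\le C|Z|$. Integrating over the points of the convex domain within $1/(1+|Z|)$ of the maximizer gives
\begin{equation}\label{E:H}
1/H(x)\le C(1+|Z|)^d .
\end{equation}
Consequently the event $|Z|>R^{1/12}$ contributes less than any power of $1/R$ to the expectation in (\ref{E:double}). Outside this event, $f(q)=f(y)=0$ if $y\notin B(z,s)$. So assume that $y\in B(z,s)$ and $|Z|\le R^{1/12}$.

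The domain of $\ell$ now contains the ball $|v|\le cR$, and only $|v|\le CR^{1/12}$ contributes appreciably to $H$. There Taylor's formula gives
$$
\ell(v)=\xi^Tv-\tfrac12v^Tgv+R^{-1}T(v,Z)+O(R^{-5/3}),
$$
where $\xi$ is linear in $Z$ and $T$ is a cubic form in $(v,Z)$, both with bounded coefficients. Put $v_0=g^{-1}\xi$, and let $\eta$ be a centred normal vector with covariance $g^{-1}$. Then
\begin{align*}
\sup e^{\ell}&=e^{\xi^Tv_0/2}\big(1+R^{-1}T(v_0,Z)+O(R^{-3/2})\big),\\
\int e^\ell\,dv&=\frac{(2\pi)^{d/2}}{\sqrt{\det g}}\,e^{\xi^Tv_0/2}\big(1+R^{-1}\E_\eta T(v_0+\eta,Z)+O(R^{-3/2})\big).
\end{align*}
The difference $\E_\eta T(v_0+\eta,Z)-T(v_0,Z)=\frac12{\rm tr}(g^{-1}\nabla_v^2T(v_0,Z))$ is linear in $Z$. So, for a linear form $\Lambda_1$ with bounded coefficients,
\begin{equation}\label{E:lin1}
(2\pi)^{d/2}/H(x)=\sqrt{\det g}\,\big(1+R^{-1}\Lambda_1(Z)+O(R^{-3/2})\big).
\end{equation}

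Since $f$ is even in each coordinate, $|\partial_if(y)|\le C\min(1/s,y_i/s^2)$. Substitute
$$q_i-y_i=\frac{2\eps^2(x_i-\lambda_i)}{y_i}-\frac{(q_i-y_i)^2}{2y_i}$$
into the first-order Taylor expansion of $f$ at $y$. This gives
\begin{equation}\label{E:lin2}
f(q)=f(y)+R^{-1}\Lambda_2(Z)+O(R^{-3/2}),
\end{equation}
where $\Lambda_2$ is also linear with bounded coefficients. Multiply (\ref{E:lin1}) by (\ref{E:lin2}) and use $\E_uZ=0$. We find that the integrand in (\ref{E:double}) is $(2\pi)^{-d/2}f(y)\sqrt{\det g}+O(R^{-3/2})$, which proves (\ref{E:one}).
\end{proof}

\subsection{Proof of Theorem \ref{T:1}}\label{A:T1}

Put $W(s)=s^{2\alpha}(1+\log_+(1/s))^\kappa$, so that $W(ts)\le tW(s)$ for $t\ge1$. We must show that $\cE(1)/W(\eps)$ has a finite limit, and that the limit is negative if $W(\eps)/\eps\to\infty$.

\emph{Step 1: summing over scales.} For a set $Y$ in the orthant, let $\tilde Y$ be the union of its images under changes of sign of the coordinates. Convolve the function
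$$\min\{1,\ (3-\dist(\cdot,\tilde Y)/s)_+\}$$
with a fixed radial mollifier, scaled to be supported in $B(0,s)$. The result is $s$-smooth. On the orthant, it equals $1$ within distance $s$ of $Y$ and $0$ beyond distance $4s$. Call it $\chi_s$ when $Y=\Gamma$, and $\psi_s$ when $Y=\Gamma\cup O_s$.

Let $K\ge C_0$. On the part of the sphere in the orthant,
$$1-\chi_{K\eps}=\sum_s(\chi_{4s}-\chi_s),\qquad 1-\psi_{K\eps}=\sum_s(\psi_{4s}-\psi_s),$$
where $s$ runs through the values $4^jK\eps<4$ with $j\ge0$. Every term is non-negative. By (F1) and (\ref{E:cover}), the supports of the two terms at scale $s$ are covered by $Cs^{1-d}$ and $Cs^{-d}W(s)$ balls of radius $s$, respectively.

Using a product of even partitions of unity in the coordinates, split each term into a comparable number of non-negative pieces to which Lemma \ref{L:sheet} applies at scale $s/C_0$. For the pieces of $\psi_{4s}-\psi_s$ there is at most one sheet, by (S1), so $\cD=0$. Therefore
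\begin{align}
|\cE(1-\psi_{K\eps})|&\le C\sum_{j\ge0}W(4^jK\eps)(4^jK)^{-3/2}\le CK^{-1/2}W(\eps),\label{E:psi}\\
\cE(1-\chi_{K\eps})&=-\sum_f\cD(f)+O(K^{-1/2}\eps),\label{E:chi}
\end{align}
where the last sum is over the pieces of $1-\chi_{K\eps}$.

\emph{Step 2: existence of the limit.} By (\ref{E:psi}), it suffices to show for each fixed $K$ that $\cS(\psi_{K\eps})/W(\eps)$ and $\int_X\psi_{K\eps}\,d\cH^d/W(\eps)$ converge. The support of $\psi_{K\eps}$ is covered by $C_K\eps^{-d}W(\eps)$ balls of radius $\eps$, so both ratios are bounded. We will approximate them by integrals of semialgebraic functions.

Fix $\rho>0$. Replacing the convolution which defines $\psi_{K\eps}$ by a Riemann sum gives a semialgebraic function of $(z,\eps)$ within $\rho$ of $\psi_{K\eps}$. It is $O(1/\eps)$-Lipschitz in $z$ and obeys the same bound on its support. By (F2), its integral over $X$ divided by $W(\eps)$ has a limit, because this ratio is bounded. The upper and lower limits of $\int_X\psi_{K\eps}\,d\cH^d/W(\eps)$ therefore differ by at most $C_K\rho$, and so they agree.

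Next, $J$ is a continuous function of $(1/(1+t),\,t-t')$ which extends continuously to $t=\infty$ and tends to zero as $|t-t'|\to\infty$. So it is a uniform limit of Lipschitz semialgebraic functions. Taking products, and maxima over $y\in X$, preserves semialgebraicity. By (\ref{E:J}), $\psi_{K\eps}(q)L(x)/\omega(x)$ is thus within $C\rho$ of a bounded semialgebraic function $F(q,\eps)$, which is $O_\rho(1/\eps)$-Lipschitz in $q$ and obeys the same bound on its support.

By a fixed Lipschitz semialgebraic partition of unity, we may assume that $q_m\ge c$ on the support of $F$. There $q_m$ is a Lipschitz function of the other coordinates, and $w(x_m)/w(n)=(2/q_m)(1+o(1))$. For $2\sqrt k\le t<2\sqrt{k+1}$, where $k$ is an integer, put
$$[t]=2\sqrt k,\qquad \varrho(t)=w(k)/(2\sqrt{k+1}-2\sqrt k).$$
Then, with $q_i=\eps[z_i/\eps]$ for $i<m$,
$$
\sum_x\omega(x)F(q,\eps)=\eps^{1-m}\int\frac{2+o(1)}{q_m}\,F(q,\eps)\prod_{i<m}\varrho(z_i/\eps)\;dz_1\cdots dz_{m-1}.
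$$
As $t\to\infty$, we have $[t]-t\to0$ and $\varrho(t)\to(2\pi)^{-1/2}$. Keep a large finite number of the steps of these two functions, and replace them by $t$ and $(2\pi)^{-1/2}$ thereafter. Apart from the $o(1)$, the integrand becomes semialgebraic in $(z,\eps)$, and it changes by at most $\rho$. Its support has measure at most $C_K\eps^{m-1-d}W(\eps)$. By (F2), the upper and lower limits of $\cS(\psi_{K\eps})/W(\eps)$ differ by at most $C_K\rho$, so they also agree.

\emph{Step 3: the sign.} If $|y-y'|<\eps$, then the Hellinger affinity of $P_y$ and $P_{y'}$ is $(1-|y-y'|^2/8)^n\ge7/8$. Hence $\sum_x\min(P_y,P_{y'})\ge\frac12(7/8)^2>3/8$. So for a large enough constant $C_1$,
\begin{equation}\label{E:aff}
\sum_{|q-y|\le C_1\eps}\min(P_y(x),P_{y'}(x))\ge1/4 .
\end{equation}
Fix $K=2C_0(C_1+1)$. Let $y\in O_\eps$ with $\dist(y,\Gamma)\ge5K\eps$. Choose $t\le\eps$ and a point $y'$ in a component of $X\cap B(y,t)$ which does not contain $y$.

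If $|q-y|\le C_1\eps$, then the pieces $f$ in (\ref{E:chi}) sum to $1$ at $q$. For each piece with $f(q)>0$, (S2) places $y$ and $y'$ on different sheets, so that
$$\sum_GL_G(x)-\max_GL_G(x)\ge\min(P_y(x),P_{y'}(x)).$$
By (F1), there is a $3C_1\eps$-separated set of at least $c\eps^{-d}(V(\eps)-C\eps)$ such points $y$. So (\ref{E:aff}) gives $\sum_f\cD(f)\ge cV(\eps)-C\eps$. Also $\cE(\chi_{K\eps})=O(\eps)$ by (\ref{E:crude}). It follows from (\ref{E:chi}) that
$$\cE(1)\le C\eps-cV(\eps).$$
If $(\alpha,\kappa)\ne(1/2,0)$, the right-hand side is at most $-cW(\eps)$ for large $n$. This completes the proof.

\subsection{The contribution of one ray}\label{A:ray}

Consider the densities $Q_{te}$, $t\ge0$, of Section \ref{S:bdry}, for one unit vector $e$ with contact angle $\varphi$. Let $L_e=\sup_tQ_{te}$. Let $\zeta$ be the vector formed from the normal observation and the numbers $2\sqrt{k_i}$, $i\in I$. Fix a smooth function $h:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.

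\begin{lemma}\label{L:ray}
The quantity
$$b_K(e)=\int h(|\zeta|/K)\,L_e-\frac1{\sqrt{2\pi}}\int_0^\infty h(t/K)\,dt$$
is bounded uniformly in $e$ and $K\ge1$. As $K\to\infty$, it tends to $\frac12\cos^2\varphi+\frac13\sin^2\varphi$.
\end{lemma}

\begin{proof}
Put $\sigma=\sin^2\varphi$. A sufficient statistic consists of $g\sim N(t\cos\varphi,1)$ and the total count $k$, which is Poisson with mean $\lambda=\sigma t^2/4$. Up to terms free of $t$, the log-likelihood is
$$gt\cos\varphi-(1-\sigma/2)t^2/2+2k\log t .$$
Its second derivative is at most $-1/2$. Its maximizer $\hat t$, when positive, satisfies
\begin{equation}\label{E:mle}
g\cos\varphi=(1-\sigma/2)\hat t-2k/\hat t .
\end{equation}

We first show that the cut-off can be changed. Let $H=\int_0^\infty Q_{te}\,dt/L_e$. As in (\ref{E:double}), $\int FL_e=\int_0^\infty\E_t[F/H]\,dt$ for any function $F\ge0$ of the data. By (\ref{E:mle}), $2k/\hat t^2\le C(1+g_-^2)$, where $g_-$ is the negative part of $g$. Integrating to the right of $\hat t$ gives $1/H\le C(1+g_-)$, and this also holds when $\hat t=0$.

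Take $F=h(|\zeta|/K)$ and $F_0(t)=h(t/K)$, or else $F=e^{-\tau\hat t^2}$ and $F_0(t)=e^{-\tau t^2}$ with $\tau>0$. In either case,
\begin{equation}\label{E:rayest}
\E_t[F/H]=(2\pi)^{-1/2}F_0(t)+O((1+t)^{-3/2})
\end{equation}
uniformly in $e$, $K$ and $\tau$. To see this, let $Z$ consist of the centred normal observation and the counts, normalized as in Lemma \ref{L:sheet}. For large $t$, the log-likelihood on $[t/2,2t]$ satisfies the derivative bounds in the proof of that lemma, with $\eps=1$, $R=t$ and Fisher information $1$. The rest of the ray is negligible by strong concavity, and the bound on $1/H$ replaces (\ref{E:H}). So (\ref{E:lin1}) holds. Expansion (\ref{E:lin2}) holds for the first choice of $F$ because it is even in each coordinate. It holds for the second because $\hat t=t+v_0+O(R^{-1/2})$ and the $j$th derivative of $F_0$ is $O(t^{-j})$. This proves (\ref{E:rayest}).

Hence $b_K(e)$ is bounded. By dominated convergence, $\int FL_e-(2\pi)^{-1/2}\int_0^\infty F_0\,dt$ has the same limit
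$$b(\varphi)=\int_0^\infty\big(\E_t[1/H]-(2\pi)^{-1/2}\big)\,dt$$
as $K\to\infty$ in the first case and as $\tau\to0$ in the second. Dominated convergence also shows that $b$ is continuous in $\varphi$, so we may assume that $0<\sigma<1$.

Put $\nu=\cot^2\varphi$, so that $1+\nu=1/\sigma$. Push the measure with density $L_e$ forward to $\hat\lambda=\sigma\hat t^2/4$. The data with $k=0$ and $g\le0$ give an atom of mass $1/2$ at zero. On $(0,\infty)$, changing variables from $g$ to $\hat\lambda$ by (\ref{E:mle}) gives the density
$$
\sum_{k\ge0}\Big(\nu+\frac12+\frac k{2\lambda}\Big)\frac{\lambda^ke^{-\lambda}}{k!}\,\frac{e^{-(k-\lambda)^2/2\nu\lambda}}{\sqrt{2\pi\nu\lambda}}
=\frac1{2\pi}\int_\R\Big(\nu+\frac{1+e^{i\xi}}2\Big)e^{\lambda\Psi(-i\xi)}\,d\xi ,
$$
where $\Psi(z)=e^{-z}-1+z+\nu z^2/2$. The equality follows by Fourier inversion of the normal density. The Laplace transform of this density at $\tau>0$ is
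$$
\frac1{2\pi}\int_\R\frac{\nu+(1+e^{i\xi})/2}{\tau-\Psi(-i\xi)}\,d\xi .
$$
On the imaginary axis, $|\nu z^2/2+z-1-\tau|>1=|e^{-z}|$. So by Rouch\'e's theorem the equation $\Psi(z)=\tau$ has exactly one root in the right half-plane, namely its positive root $z_\tau$. Closing the contour in the upper $\xi$-plane, we find that the transform equals
$$
\frac{\nu+(1+e^{-z_\tau})/2}{\Psi'(z_\tau)}=\frac{1/\sigma-z_\tau/2+O(z_\tau^2)}{z_\tau/\sigma-z_\tau^2/2+O(z_\tau^3)}=\frac1{z_\tau}+O(z_\tau).
$$
Since $\tau=z_\tau^2/2\sigma-z_\tau^3/6+O(z_\tau^4)$, this is $(2\sigma\tau)^{-1/2}-\sigma/6+o(1)$ as $\tau\to0$. Finally, $(2\pi)^{-1/2}\int_0^\infty e^{-\tau\sigma t^2/4}\,dt=(2\sigma\tau)^{-1/2}$. Subtracting this and adding the atom gives $b(\varphi)=1/2-\sigma/6$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{T:2}}\label{A:T2}

Enlarge $\Gamma$ to contain the closure of $\Gamma_1$, and define $\beta$ on $\Gamma\setminus\Gamma_0$ as in Section \ref{S:bdry}. At points outside $\partial X$ there are two opposite rays, with $\varphi_1=\varphi_2=0$ and $\min(L_1,L_2)=Q_0$, so $\beta=0$ there. We must therefore show that $\cE(1)/\eps\to\sqrt{2\pi}\int_\Gamma\beta\,d\cH^{d-1}$. Condition \ref{C:T} and (F1) give $V(s)=O(s)$. So $W(s)=s$, and $\cE(1)/\eps$ has a finite limit by Theorem \ref{T:1}.

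\emph{Step 1: reduction to a layer around $\Gamma$.} Let $K'\ge C_0$ and $K\ge10C_0K'$, and write
$$
\cE(1)-\cE(\chi_{K\eps})=\cE\big((1-\chi_{K\eps})(1-\psi_{K'\eps})\big)+\cE\big((1-\chi_{K\eps})\psi_{K'\eps}\big).
$$
Each function $(1-\chi_{K\eps})(\psi_{4s}-\psi_s)$ is $s$-smooth. For $s\le4K\eps$ this follows from the product rule, and for larger $s$ the first factor is $1$ on the support of the second. So the proof of (\ref{E:psi}) bounds the first term on the right by $C\eps/\sqrt{K'}$, uniformly in $K$. By (\ref{E:crude}) and (\ref{E:cover}), the second term is at most
$$C\,\cH^d\{y\in O_{2K'\eps}:\dist(y,\Gamma)\ge K\eps/2\}$$
in absolute value. Divide by $\eps$, and let $\eps\to0$, then $K\to\infty$, then $K'\to\infty$. Condition \ref{C:T} gives
\begin{equation}\label{E:layer}
\lim_{K\to\infty}\ \limsup_{\eps\to0}\ |\cE(1)-\cE(\chi_{K\eps})|/\eps=0 .
\end{equation}

\emph{Step 2: the limit for fixed $K$.} For fixed $\delta>0$ and small $\eps$, two applications of (F1) cover the part of $\Gamma$ within $\delta$ of $\Gamma_0$ by $C\delta^{2-d}(\delta/\eps)^{d-1}$ balls of radius $\eps$. By (\ref{E:crude}), the layer around this part contributes $O_K(\delta\eps)$ to $\cE(\chi_{K\eps})$.

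Uniformly for $y$ in the rest of $\Gamma$, (F3) shows that $(X-y)/\eps$ converges on bounded sets to the union of $T_y\Gamma$ and the half-planes $T_y\Gamma+\R_+e_j$. The convergence holds in Hausdorff distance, and the area measure of each piece also converges. Write $q=y+\eps(\zeta_\parallel+\zeta)$, with $\zeta_\parallel\in T_y\Gamma$ and $\zeta\perp T_y\Gamma$. Since the mollifier is radial, $\chi_{K\eps}(q)\to h(|\zeta|/K)$ for a fixed function $h$ of the kind used in Lemma \ref{L:ray}.

In (\ref{E:J}), evaluated at the point $y+\eps z$ of $X$, the factor $w(x_i)J$ for $i\in I$ is exactly the Poisson probability with mean $z_i^2/4$. For $i\notin I$, the factors $J$ converge uniformly to Gaussian factors. By Stirling's formula, the remaining part of $\omega$ makes the sum over these counts a Riemann sum for $(2\pi)^{-l/2}$ times Lebesgue measure on $T_y\Gamma\oplus N$, where $l$ is the dimension of this space. Since $J$ is uniformly continuous and has Gaussian decay, the maximum over $X$ converges to the maximum over the limiting cone. Maximizing along $T_y\Gamma$ leaves the constant density $(2\pi)^{-(d-1)/2}$ in $\zeta_\parallel$, multiplied by $\max_jL_j$, or by $Q_0$ if $p=0$. Summing along $\Gamma$ and letting $\delta\to0$, we obtain
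\begin{equation}\label{E:fixedK}
\lim_{\eps\to0}\frac{\cE(\chi_{K\eps})}\eps=\sqrt{2\pi}\int_\Gamma\beta_K\,d\cH^{d-1}.
\end{equation}
Here $\beta_K=\int h(|\zeta|/K)\,Q_0$ if $p=0$, and otherwise
\begin{align*}
\beta_K&=\int h(|\zeta|/K)\max_jL_j-\frac p{\sqrt{2\pi}}\int_0^\infty h(t/K)\,dt\\
&=\sum_{j=1}^pb_K(e_j)-\int h(|\zeta|/K)\Big(\sum_jL_j-\max_jL_j\Big).
\end{align*}

\emph{Step 3: the limit in $K$.} Let $K\to\infty$ through powers of $4$, so that $h(|\zeta|/K)$ increases to $1$. Where $p=0$, $\beta_K$ increases to $1$. Elsewhere, $\sum_jb_K(e_j)$ converges boundedly to the first term of (\ref{E:beta}), by Lemma \ref{L:ray}, and the non-negative integral increases to the integral in (\ref{E:beta}). So $\int_\Gamma\beta_K\,d\cH^{d-1}\to\int_\Gamma\beta\,d\cH^{d-1}$. By (\ref{E:layer}) and (\ref{E:fixedK}), $\sqrt{2\pi}$ times this limit equals the finite limit of $\cE(1)/\eps$. Since $\beta$ is bounded above, it is integrable, and the theorem follows.

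\end{document}
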